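# Shuffled SGD Makes Linear Autoencoders Learn Sparse Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** On whitened data, the reconstruction loss of a weight-tied linear autoencoder does not depend on the data. We prove that this network nevertheless performs dictionary learning and independent component analysis when it is trained by constant step size SGD and the data are reshuffled every epoch. For any invertible dictionary and a broad class of sparse codes, a network with $k$ neurons finds the span of $k$ atoms using polynomially many samples and steps. This holds for every width below the dimension and every split of the data into two or more equal batches, and it needs no warm start. On the same data, full-batch gradient descent never changes the span of the weights. SGD with independently drawn batches also fails, however long it runs, when $k$ is small compared with the dimension. In particular, the sparsity that Ghosh, Frei, Ha and Yu proved for independent batches and one-hot codes is lost in high dimension once two atoms are active. What remains is a heavy tail: for $s$-sparse codes, the rescaled correlations of a neuron with the atoms follow, up to sign, a Student $t$ law with $s+1$ degrees of freedom.

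## 1 Introduction

When a loss has many global minima, the optimizer decides which features a network learns. Ghosh, Frei, Ha and Yu (2023) gave a clean example. They trained a single-neuron autoencoder on orthonormal vectors and showed that mini-batch SGD converges to one of these vectors, while full-batch gradient descent ends at a dense mixture.

Their data form the simplest sparse coding model, in which each sample is a single atom of the dictionary. They asked whether small batches have a similar effect with several neurons and more general sparse codes. The problem changes once every sample mixes several atoms, because the atoms must then be inferred. We therefore ask:

> *Can mini-batching alone, with no nonlinearity and no sparsity penalty, make a network recover a hidden dictionary?*

The answer depends on how the batches are drawn. We compare three algorithms on $m$ samples.

- **Shuffled SGD** draws a new uniform permutation each epoch and cuts it into batches of size $b<m$. This is the usual implementation of SGD.
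- **SGD with replacement** draws an independent uniform batch of size $b<m$ at each step, as in Ghosh et al.
- **GD** uses all $m$ samples at each step.

We study a weight-tied linear autoencoder with $k$ neurons on whitened data in $\mathbb R^n$. Our contributions are as follows.

1. Shuffled SGD finds the span of $k$ atoms with polynomial sample size and running time, and stays there for an exponentially long time (Theorem 1). The codes may be noisy, may have linearly many active atoms, or may be independent sources with positive excess kurtosis. Two batches per epoch suffice.
2. For $k=o(n)$, SGD with replacement does not find the atoms, and it forgets them if it is initialized at them (Theorem 2). Thus two implementations of SGD with identical data, initialization, step size and batch size can have overlaps with the dictionary tending to $1$ and to $0$ (Corollary 1).
3. We find the limiting law of the weights under SGD with replacement (Theorem 3). Its tail index is $s+1$ for $s$-sparse codes. One-hot codes lie exactly at the index where a Student $t$ law loses its variance.

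All global minima have the same Hessian spectrum here, so sharpness cannot explain these differences. The mechanism is that the first-order effects of the batches cancel over a shuffled epoch. The second-order effect descends a fourth-moment function of the learned subspace. We show that its only local minima are spans of atoms, and that the random permutation supplies the noise needed to leave its saddle points.

Section 2 reviews related work and Section 3 gives the setting. Section 4 treats shuffled SGD and Section 5 treats the other two algorithms. Section 6 concludes. Complete proofs are in the appendices.

## 2 Related Work

**Linear autoencoders and PCA.** The minimizers of a linear autoencoder are principal subspaces (Baldi and Hornik, 1989), and its dynamics are close to the rule of Oja (1982). Structure invisible to PCA is therefore usually sought with nonlinear networks (Conde Mendes et al., 2026). Pashakhanloo and Zavatone-Veth (2026) study the drift of SGD along the scale symmetry of untied linear autoencoders, where a spectral gap fixes the subspace. Our closest predecessor is Ghosh et al. (2023), which treats one neuron and noiseless one-hot codes. We know of no earlier proof that standard training of a linear autoencoder unmixes sources.

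**Dictionary learning and ICA.** Fourth-moment contrasts and their optimization by plane rotations are classical (Cardoso and Souloumiac, 1993; Comon, 1994). So is the absence of spurious optima for one component (Delfosse and Loubaton, 1995). Objectives designed for these problems are analyzed by Ge et al. (2015), Sun et al. (2015) and Zhai et al. (2020). For nonlinear autoencoders, Rangamani et al. (2017) and Nguyen et al. (2019) give guarantees near the true dictionary. We do not improve the complexity of ICA. Our result is that ordinary training solves it with a loss that carries no information about the answer.

**Implicit bias of shuffling.** Smith et al. (2021) showed that an average shuffled epoch penalizes the squared norms of the batch gradients. Our Eq. (7) is an instance of their calculation; see also Liu (2026). Beneventano (2023) extends the calculation to larger step sizes and discusses whether the two sampling schemes are attracted to different minima. For independent noise, see Li et al. (2022) on motion along manifolds of minima and Gürbüzbalaban et al. (2021) on heavy tails.

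**Escaping saddle points.** We borrow the use of noise along an unstable direction from Pemantle (1990), Ge et al. (2015) and Daneshmand et al. (2018). We also use the "improve or localize" principle of Jin et al. (2018). For shuffling, Yu and Li (2023) obtain finite-time escape with injected perturbations, and Qiu et al. (2026) prove asymptotic avoidance. These results concern saddles of the training loss. The points we must leave are global minima of it.

## 3 Setting

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The letter $C$ denotes absolute constants.

**Data.** We observe $y_u=A_*z_u$ for $u\in[m]$, where $A_*\in\mathbb R^{n\times n}$ is an unknown invertible dictionary. The codes $z_u$ are independent copies of a vector $z$ with $\mathbb Ezz^\top=I$ and

$$\mathbb E z_i^2z_j^2=\mu\quad(i\ne j),\qquad \mathbb Ez_i^4=3\mu+\kappa_i,$$

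all other fourth moments being zero. We assume $\mu>0$ and $\kappa:=\min_i\kappa_i>0$, and set $\bar\kappa=\max_i\kappa_i$. Examples include:

- *Independent sources.* The coordinates are independent and centered, with excess kurtoses $\kappa_i>0$. Then $\mu=1$. Bernoulli–Gaussian and Laplace codes are of this type.
- *$s$-sparse codes.* A uniform set of $s$ coordinates takes the values $\pm\sqrt{n/s}$ with independent fair signs, where $2\le s\le n/4$. Then $\mu=\frac{n(s-1)}{s(n-1)}$ and $\kappa_i=n/s-3\mu\ge1$.
- *Noisy codes.* Adding independent $\mathcal N(0,\nu I)$ noise and rescaling multiplies $\mu-1$ and each $\kappa_i$ by $(1+\nu)^{-2}$. With $\nu>0$, the case $s=1$ is also allowed.

Noiseless one-hot codes are the boundary case $\mu=0$.

As is standard in ICA, we whiten the data: $x_u=\hat C^{-1/2}y_u$, where $\hat C=\frac1m\sum_uy_uy_u^\top$. Thus $\frac1m\sum_ux_ux_u^\top=I$. Given an orthogonal matrix $A$ with columns $a_1,\dots,a_n$, define two operators on symmetric matrices:

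$$\hat{\mathcal T}X=\frac1m\sum_u(x_u^\top Xx_u)\,x_ux_u^\top,\qquad \mathcal TX=\mu\big(\operatorname{tr}(X)I+2X\big)+\sum_i\kappa_i(a_i^\top Xa_i)\,a_ia_i^\top .$$

Let $\zeta=\max_{\|X\|=1}\|(\hat{\mathcal T}-\mathcal T)X\|$, $R=\max_u\|x_u\|^2$ and $M_8=\frac1m\sum_u\|x_u\|^8$. Our theorems apply to any fixed whitened dataset in terms of these quantities. The next result, proved in Appendix E, connects them to the random model.

**Proposition 1 (Sample size).** *Let $M=\mathbb E\|z\|^8<\infty$ and $\zeta_0,\delta\in(0,1)$. If $m\ge CM^{3/2}/(\delta\zeta_0^2)$, then with probability at least $1-\delta$ there is an orthogonal $A$ with*

$$\|\hat C^{-1/2}A_*-A\|_{\rm op}\le\zeta_0,\qquad \zeta\le\zeta_0,\qquad M_8\le 2^{-11}\zeta_0^2\,m/n .$$

We call the $a_i$ *atoms* and write $\Pi_S=\sum_{i\in S}a_ia_i^\top$.

**Network.** The autoencoder is $x\mapsto WW^\top x$, with $W\in\mathbb R^{n\times k}$ and $1\le k<n$. Its loss is

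$$\mathcal L(W)=\frac1{2m}\sum_u\|x_u-WW^\top x_u\|^2=\frac{n-k}2+\frac12\|W^\top W-I\|^2. \tag{1}$$

Put $Q=WW^\top$. A step of size $\eta>0$ along the average gradient of a batch $\mathcal B$ is

$$W'=W+\eta\big[(I-Q)\Sigma+\Sigma(I-Q)\big]W,\qquad \Sigma=\frac1b\sum_{u\in\mathcal B}x_ux_u^\top. \tag{2}$$

Let $\mathcal G$ be the manifold of rank-$k$ orthogonal projections. Let $P\in\mathcal G$ be the projection onto the column span of $W$, and put $P^\perp=I-P$. The update commutes with rotations of the hidden layer, so the span is the natural object to recover. We measure recovery by

$$\operatorname{ov}(P)=\max_{|S|=k}\operatorname{tr}(P\Pi_S)/k\in[0,1].$$

For $k=1$, this is the largest squared cosine between the neuron and an atom.

## 4 Theoretical Results for Shuffled SGD

In this section and Appendix B, $t$ counts epochs.

**Theorem 1 (Shuffled SGD).** *There is an absolute constant $C_0$ with the following property. Assume that*

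$$\zeta\le\min\Big\{\mu,\frac{\kappa}{128n^4}\Big\},\qquad M_8\le2^{-11}\mu^2m/n. \tag{3}$$

*Let $b<m$ divide $m$, and let $\|W_0^\top W_0-I\|_{\rm op}\le1-\sigma$ for some $\sigma>0$. Put $\Lambda=m+1/\mu+1/\kappa+1/\sigma$ and let $\eta\le\Lambda^{-C_0}$. Then for every $t\ge\eta^{-4}$, with probability at least $1-\exp(-\eta^{-1/4})$ there is a set $S$ of size $k$ such that*

$$\|W_{t'}W_{t'}^\top-\Pi_S\|\le\frac{\sqrt n\,\zeta}{\kappa}+3\eta^{1/4}\qquad\text{for all }t\le t'\le t+\exp(\eta^{-1/4}).$$

*The same bound holds for $\|P_{t'}-\Pi_S\|$.*

By Proposition 1, any accuracy can be reached with polynomially many samples and steps, regardless of the condition number of $A_*$. The initialization need not be random. For $k=1$, the neuron approaches $\pm a_i$ for some $i$.

### 4.1 Loss Landscape

By Eq. (1), the global minima are the matrices with orthonormal columns. Any two are related by an orthogonal symmetry of $\mathcal L$, so their Hessians have the same spectrum. What distinguishes them is the mean squared norm of the per-sample gradients,

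$$\hat F(P)=\frac1m\sum_u\|Px_u\|^2\|P^\perp x_u\|^2=\langle P,\hat{\mathcal T}P^\perp\rangle .$$

Writing $p_i=a_i^\top Pa_i$, its population version is

$$F(P)=\langle P,\mathcal TP^\perp\rangle=\mu k(n-k)+\sum_i\kappa_i\,p_i(1-p_i).$$

The minimizers of $F$ are exactly the projections $\Pi_S$ with $|S|=k$.

Below, gradients and Hessians on $\mathcal G$ are Riemannian, for the Frobenius metric. Let $d_S(P)=\|P-\Pi_S\|^2$. Let $\mathcal U$ be the set of $P\in\mathcal G$ with $d_S(P)\le1/8$ for some $S$ of size $k$.

**Proposition 2 (Landscape).** *Assume $\zeta\le\kappa/(128n^4)$.*

1. *If $P\notin\mathcal U$, then either $\|\nabla\hat F(P)\|\ge\kappa/(128n^3)$, or $\nabla^2\hat F(P)$ has an eigenvalue at most $-\kappa/(32n^2)$.*
2. *If $|S|=k$ and $d_S(P)\le1/4$, then $\langle\nabla d_S(P),\nabla\hat F(P)\rangle\ge\kappa\,d_S(P)-n\zeta^2/\kappa$.*

The proof is in Appendix D.

### 4.2 Shuffled SGD Proof Sketch

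The weights first come within order $\eta$ of the global minima. From then on, an epoch moves $P$ by order $\eta^2$, and the mean of this move is a gradient step on $\hat F$ to leading order.

Two difficulties arise at the saddles of $\hat F$. First, shuffling cancels the first-order noise, so escape depends on the second-order noise. By exchanging samples between the first two batches, we show that this noise reaches every direction when $\mu>0$. Second, the small distance from the global minima produces a bias as strong as that noise. We remove the bias with a corrector, in the manner of perturbed test functions (Kushner and Yin, 2003).

The corrected unstable coordinate is a non-homogeneous random walk, and a logarithmic Lyapunov function bounds its exit time (cf. Menshikov et al., 2016). Part 2 of Proposition 2 then traps the iterates near some $\Pi_S$. Appendix B gives the full proof.

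## 5 Theoretical Results for GD and SGD with Replacement

Here $t$ counts steps. For GD, Eq. (2) reads $W'=W(I+2\eta(I-W^\top W))$, so the weights never leave their initial span. For SGD with replacement, define

$$\theta=\min\Big\{\frac12,\frac{\mu n}{16\bar\kappa}\Big\},\qquad \Psi(P)=\frac1k\sum_ip_i^{1+\theta},\qquad \omega=\frac{m-b}{b(m-1)},\qquad\lambda=\frac{\eta^2\omega\mu n}2 .$$

Jensen's inequality gives $\operatorname{ov}(P)^{1+\theta}\le\Psi(P)\le1$.

**Theorem 2 (SGD with replacement).** *Assume $\zeta\le\mu$ and $\bar\kappa-\kappa\le\mu n/8$. Let $\varepsilon\le1/20$ satisfy $\eta R\le\varepsilon$ and $\|W_0^\top W_0-I\|_{\rm op}\le\varepsilon$. Then for every batch size and every $t$,*

$$\mathbb E\Psi(P_t)\le e^{-\lambda t}\,\Psi(P_0)+C\Big[\Big(\frac kn\Big)^\theta+\frac\zeta\mu+\frac R{\mu n}\,\varepsilon^{2\theta}\Big].$$

If $P_0$ is uniformly distributed, Jensen's inequality gives $\mathbb E\Psi(P_0)\le(\mathbb E\sum_ip_i^2/k)^\theta\le(3k/n)^\theta$. The bound then holds with no transient, so stopping at an earlier time does not help.

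For $s$-sparse codes, $\theta\ge1/16$, and $R\le4\mu n$ on the event of Proposition 1. The last term is therefore small whenever $\eta R$ is a small constant. For $b=1$, this is the scale of step size used by Ghosh et al.

**Corollary 1 (Separation).** *Let the codes be $s$-sparse with $2\le s\le n/4$, or have i.i.d. coordinates from a fixed centered law with positive excess kurtosis and finite eighth moment. Let $n\to\infty$ and $k=o(n)$, and let $W_0$ be uniform among matrices with orthonormal columns. For a large absolute constant $C$, take $m\ge n^C$, any proper divisor $b$ of $m$, and $\eta\le m^{-C}$. After any prescribed number of epochs that is at least $\eta^{-4}$, shuffled SGD has $\operatorname{ov}\to1$ in probability. After any prescribed number of steps, SGD with replacement and GD have $\operatorname{ov}\to0$ in probability.*

Sampling with replacement still leaves a trace of the dictionary in the weights, which we can describe exactly.

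**Theorem 3 (Limiting law).** *In the setting of Theorem 2, let $n\to\infty$ with $k$ fixed, $b<m$ and all $\kappa_i=\kappa$. Suppose that $\mu n/\kappa\to\rho\in(0,\infty)$, $\zeta/\mu\to0$, $R/(\mu n)$ is bounded and $\varepsilon\sqrt n\to0$. Let $\lambda t_n\to\infty$, and draw $t\in\{0,\dots,t_n-1\}$ and $i\in[n]$ uniformly and independently. Then*

$$n\|P_ta_i\|^2\ \Longrightarrow\ \rho\,\chi^2_k/\chi^2_{\rho+2},$$

*where the two chi-squared variables are independent.*

For $s$-sparse codes with $s$ fixed, $\rho=s-1$. The correlations of a single neuron, multiplied by $\sqrt n$, then have the absolute value of a scaled Student $t$ variable with $s+1$ degrees of freedom. Under randomly initialized GD they are asymptotically Gaussian.

### 5.1 Proof Sketch

With independent batches the first-order noise does not cancel, and $P_t$ diffuses. The drift of $p_i$ contains the term $\mu(k-np_i)$, which pulls all correlations toward $k/n$. This term comes from the simultaneous activity of different atoms, and it vanishes for one-hot codes. For small $\theta$, it dominates every kurtosis term in the drift of $\Psi$, which gives Theorem 2. Bounded test functions then give the stationarity equation of a Pearson diffusion (Forman and Sørensen, 2008), which yields Theorem 3. Both proofs are in Appendix C.

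## 6 Conclusion

Small batches can make a multi-neuron linear autoencoder learn a hidden sparse dictionary, even though its loss is independent of that dictionary. Beyond one-hot codes, in high dimension and at the step sizes studied here, the effect requires shuffling. Independent sampling can therefore be a misleading model of which features SGD learns.

Theorem 1 has limits. It needs exact whitening and an inverse-polynomial step size, and we have not optimized its exponents. It does not cover ReLU activations, untied weights or overcomplete dictionaries. We leave these cases open.

## A General Properties of Mini-batch Gradient Descent

Throughout the appendices, the entries $P_{ij}$ are taken in the basis $(a_i)$, so that $\sum_jP_{ij}^2=p_i$. We write

$$c_i=\kappa_i(1-2p_i),\qquad H=W^\top W-I,\qquad Y_u=x_ux_u^\top-I .$$

Whitening means that $\sum_uY_u=0$. The first lemma holds for any batch.

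**Lemma 1 (Bounded iterates).** *If $\eta R\le\varepsilon\le1/20$ and $\|H\|_{\rm op}\le\varepsilon$, then after one step $\|H'\|_{\rm op}\le\varepsilon$.*

*Proof.* Let $K=W^\top\Sigma W$ and $\Delta=(I-Q)\Sigma W-\Sigma WH$. Then $W'=W+\eta\Delta$ and

$$H'=H-2\eta(HK+KH)+\eta^2\Delta^\top\Delta .$$

Fix a unit vector $v$ and a sign $\varsigma$. Put $y=(\varepsilon I-\varsigma H)v$ and $\delta=v^\top y\ge0$, so that $\|y\|^2\le2\varepsilon\delta$. Put $\alpha=\eta v^\top Kv$ and $\alpha'=\eta y^\top Ky\le3\varepsilon^2\delta$. Since $\eta\Sigma^2\preceq\varepsilon\Sigma$,

$$\eta^2\|\Delta v\|^2\le\eta^2\big((1+\varepsilon)\|\Sigma Wv\|+\|\Sigma Wy\|\big)^2\le3\varepsilon\alpha+2\varepsilon\alpha' .$$

Also $4\eta y^\top Kv\le\varepsilon\alpha+4\alpha'/\varepsilon$. Therefore

$$\varsigma v^\top H'v\le\varepsilon-\delta-4\varepsilon\alpha+4\eta y^\top Kv+\eta^2\|\Delta v\|^2\le\varepsilon-\delta+13\varepsilon\delta\le\varepsilon.\qquad\square$$

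## B Shuffled SGD Convergence

In this appendix, $O(x)$ denotes a quantity of norm at most $\Lambda^Cx$, where $C$ is absolute and does not depend on $C_0$. We choose $C_0$ last, so any fixed positive power of $\eta$ absorbs these factors.

Whitening gives $n\le m$ and $R\le m$. Testing $\hat{\mathcal T}$ on $a_ia_i^\top$ gives $2\mu+\bar\kappa\le m$. Let $\mathbb E_t$ denote expectation given the first $t$ epochs, and set

$$N=m/b\ge2,\qquad h=\frac{\eta^2N(N-1)}{2(m-1)}\ge\frac{\eta^2}m,\qquad D_t=Q_t-P_t .$$

### B.1 One Epoch

**Lemma 2.** *For all $t\ge\eta^{-2}$ and every sequence of permutations, $D_t=O(\eta)$.*

*Proof.* The batch covariances of an epoch sum to $NI$. So if $\|H_t\|_{\rm op}\le1-\sigma/2$, then $W_{t+1}=W_t(I-2N\eta H_t)+O(\eta^2)$. It follows that

$$H_{t+1}=H_t(I-4N\eta W_t^\top W_t)+O(\eta^2),\qquad\|H_{t+1}\|_{\rm op}\le(1-2N\eta\sigma)\|H_t\|_{\rm op}+O(\eta^2).$$

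By induction, $\|H_t\|_{\rm op}\le(1-2N\eta\sigma)^t(1-\sigma)+O(\eta)\le1-\sigma/2$ for all $t$. Finally, $\|D_t\|=\|H_t\|$. $\square$

Given $P\in\mathcal G$, write matrices in blocks, with index 1 for the range of $P$ and index 2 for its kernel. Tangent vectors at $P$ are the symmetric matrices with zero diagonal blocks. For symmetric $X,X'$, let $\beta(X,X')$ be the tangent vector whose lower-left block is

$$X_{22}X'_{21}-X'_{21}X_{11}.$$

This bilinear map vanishes when either argument is $I$, and $\|\beta(X,X')\|\le2\|X\|\|X'\|$.

For a permutation $\pi$, let $Y^l$ be the average of $Y_u$ over its $l$-th batch. Define

$$\Gamma_\pi(P)=\sum_{l'<l}\beta(Y^l,Y^{l'}). \tag{4}$$

**Lemma 3 (Epoch expansion).** *There are matrices $\Gamma'_\pi(P)$ and $e_\pi(P)$ and linear maps $\mathcal K_\pi(P)$, with norms and Lipschitz constants $O(1)$ on $\mathcal G$, such that an epoch $t\ge\eta^{-2}$ with permutation $\pi$ satisfies*

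$$P_{t+1}=P_t+\eta^2\Gamma_\pi(P_t)+\eta^3\Gamma'_\pi(P_t)+\eta^2\mathcal K_\pi(P_t)D_t+O(\eta^4), \tag{5}$$

$$D_{t+1}=(1-4N\eta)D_t+\eta^2e_\pi(P_t)+O(\eta^3). \tag{6}$$

*Moreover,*

$$\eta^2\,\mathbb E_\pi\Gamma_\pi(P)=-h\nabla\hat F(P). \tag{7}$$

*Proof.* One step maps $Q$ to $BQB$, where $B=I+\eta[(I-Q)\Sigma+\Sigma(I-Q)]$. This polynomial map is defined for all symmetric $Q$. Let $\Phi(Q,\eta)$ be its composition over the epoch, and let $\mathsf P(Q)$ be the spectral projection onto eigenvalues above $1/2$.

Consider $Q$ within distance $1/8$ of $\mathcal G$. Each step has derivative $\mathrm{Id}+O(\eta)$ in $Q$, and there are $N\le m$ steps. By the chain rule, all derivatives of $\Phi$ in $(Q,\eta)$ up to order four are $O(1)$. The same holds for $\mathsf P\circ\Phi$, by the contour integral formula for $\mathsf P$.

We have $\Phi(Q,0)=Q$ and $\partial_\eta\Phi(Q,0)=4N(Q-Q^2)$. Moving $Q$ in the direction $Q-Q^2$ does not change $\mathsf P(Q)$. Hence

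$$\mathsf P(\Phi(Q,\eta))=\mathsf P(Q)+\eta^2G_\pi(Q,\eta),$$

where $G_\pi$ has two derivatives of size $O(1)$. Expanding $G_\pi$ at $(P_t,0)$ and using Lemma 2 gives Eq. (5), with leading coefficient $G_\pi(P_t,0)$. Subtracting this from the expansion of $\Phi$ gives Eq. (6), because $Q_t-Q_t^2=-D_t-D_t^2$.

To identify $G_\pi(P,0)$, start the epoch at $W=\binom I0$ and put $X_l=\sum_{l'\le l}Y^{l'}_{21}$. By induction, after $l$ steps $W=\binom I{\eta X_l}+O(\eta^2)$. Thus $(I-Q)W=O(\eta^2)$, and the lower block row of $I-Q$ is $(-\eta X_l,\ I)+O(\eta^2)$. By Eq. (2), step $l$ changes the lower block of $W$ by

$$\eta Y^l_{21}+\eta^2\big(Y^l_{22}X_{l-1}-X_{l-1}Y^l_{11}\big)+O(\eta^3).$$

Summing over $l$ and using $X_N=0$ gives $G_\pi(P,0)=\Gamma_\pi(P)$.

Finally, for $l\ne l'$,

$$\mathbb E_\pi\beta(Y^l,Y^{l'})=\frac1{m(m-1)}\sum_{u\ne v}\beta(Y_u,Y_v)=-\frac1{m(m-1)}\sum_u\beta(Y_u,Y_u).$$

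Here $\beta(Y_u,Y_u)$ is the tangential part of $(\|P^\perp x_u\|^2-\|Px_u\|^2)x_ux_u^\top$. This is the gradient of $\|Px_u\|^2\|P^\perp x_u\|^2$, which proves Eq. (7). $\square$

For $P,P'\in\mathcal G$, the normal component of $P'-P$ is $O(\|P'-P\|^2)$. So for $f=\hat F$ or $f=d_S$, Lemma 3 gives

$$\mathbb E_tf(P_{t+1})=f(P_t)-h\langle\nabla f,\nabla\hat F\rangle+O(\eta^3\|\nabla f\|+\eta^4), \tag{8}$$

with gradients evaluated at $P_t$.

### B.2 The Noise of a Random Permutation

**Lemma 4.** *For every $P\in\mathcal G$ and every unit tangent vector $V$ at $P$,*

$$\operatorname{Var}_\pi\langle V,\Gamma_\pi(P)\rangle\ge\frac{\mu^2}{16kb^4}.$$

*Proof.* For traceless symmetric $X$,

$$\frac1m\sum_u\langle X,Y_u\rangle^2=\langle X,\hat{\mathcal T}X\rangle\ge(2\mu-\zeta)\|X\|^2\ge\mu\|X\|^2 .$$

Hence every linear functional $\ell$ with $\ell(I)=0$ satisfies $\frac1m\sum_u\ell(Y_u)^2\ge\mu\,\ell(X)^2/\|X\|^2$ for all symmetric $X\ne0$.

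Define $B^\pm(X,X')=\langle V,\beta(X,X')\pm\beta(X',X)\rangle$. Since $\beta(P,V)=-V$ and $\beta(V,P)=0$, we have $B^\pm(P,V)=-1$. Applying the last inequality in each argument gives

$$\frac1{m^2}\sum_{u,v}B^\pm(Y_u,Y_v)^2\ge\frac{\mu^2}k. \tag{9}$$

*Case $b=1$.* Exchanging the first two entries $u,v$ of $\pi$ preserves its law. It changes $\langle V,\Gamma_\pi\rangle$ by $B^-(Y_u,Y_v)$. The second moment of this change is at most four times the variance. It is at least $\mu^2/k$ by Eq. (9), since $B^-(Y_u,Y_u)=0$.

*Case $b\ge2$.* Let $u,v$ be the first two entries of the first batch, and $u',v'$ those of the second. Performing or omitting each of the exchanges $u\leftrightarrow u'$ and $v\leftrightarrow v'$ gives four uniformly distributed permutations. They share $Y^1+Y^2$, so only the term $\beta(Y^2,Y^1)$ in Eq. (4) varies. The alternating sum of the four values of $\langle V,\Gamma_\pi\rangle$ is $-\Xi/b^2$, where

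$$\Xi=B^+(Y_u-Y_{u'},\,Y_v-Y_{v'}).$$

Thus the variance is at least $\mathbb E\Xi^2/(16b^4)$.

If the four indices were independent, the mean of $\Xi^2$ would be at least $4\mu^2/k$, by Eq. (9) and $\sum_uY_u=0$. We also have

$$\Xi^2\le256\big(\|x_u\|^8+\|x_{u'}\|^8+\|x_v\|^8+\|x_{v'}\|^8\big).$$

So the six possible coincidences of indices contribute at most $6\cdot1024M_8/m\le3\mu^2/k$ to that mean, by Eq. (3). The mean over distinct indices is therefore at least $\mu^2/k$. $\square$

### B.3 Leaving Saddle Points

**Lemma 5.** *Let $T=\lceil\eta^{-2.1}\rceil$. If $t\ge\eta^{-2}$ and $P_t\notin\mathcal U$, then $\mathbb E_t\hat F(P_{t+T})\le\hat F(P_t)-\eta^{3/2}$.*

*Proof.* Condition on the past and relabel the starting epoch as $0$. Put $\mathcal S=\mathbb E\sum_{t<T}h\|\nabla\hat F(P_t)\|^2$. By Eq. (8) and Young's inequality,

$$\mathbb E\hat F(P_T)\le\hat F(P_0)-\mathcal S/2+O(T\eta^4).$$

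It therefore suffices to prove $\mathcal S\ge\eta^{1.45}$.

Suppose first that $\|\nabla\hat F(P_0)\|\ge\kappa/(128n^3)$. For $t\le1/\eta$ we have $P_t-P_0=O(\eta)$, so the gradient keeps at least half this size. These epochs alone give $\mathcal S\ge\eta^{1.45}$.

Otherwise, Proposition 2 gives a unit eigenvector $V$ of $\nabla^2\hat F(P_0)$ with eigenvalue $-\gamma\le-\kappa/(32n^2)$. Let $r=\eta^{2/3}$ and $\tau=\min\{t:\|P_t-P_0\|>r\}$.

*Step 1: a corrected coordinate.* Let $\bar\Gamma',\bar e,\bar{\mathcal K}$ be the averages over $\pi$ of the coefficients in Lemma 3, evaluated at $P_0$. Define

$$y_t=\Big\langle V,\,P_t-P_0+\frac\eta{4N}\bar{\mathcal K}D_t\Big\rangle+\frac1{h\gamma}\Big\langle V,\,-h\nabla\hat F(P_0)+\eta^3\bar\Gamma'+\frac{\eta^3}{4N}\bar{\mathcal K}\bar e\Big\rangle .$$

Then $y_t=O(1)$ for all $t$. For $t<\tau$, Taylor's theorem gives

$$\langle V,\nabla\hat F(P_t)\rangle=\langle V,\nabla\hat F(P_0)\rangle-\gamma\langle V,P_t-P_0\rangle+O(r^2).$$

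Insert Eqs. (5)–(7) into $y_{t+1}-y_t$. Evaluating $\Gamma'_\pi,e_\pi,\mathcal K_\pi$ at $P_0$ costs $O(\eta^3r)$. In expectation, the two terms $\pm\eta^2\bar{\mathcal K}D_t$ cancel. Thus for $t<\tau$,

$$\mathbb E_t[y_{t+1}-y_t]=h\gamma y_t+O(\eta^{10/3}),\qquad y_{t+1}-y_t=\eta^2\langle V,\Gamma_\pi(P_0)\rangle+O(\eta^2r).$$

*Step 2: the exit time.* By Lemma 4, there is $L=O(1)$ with $L\ge2$ such that for $t<\tau$,

$$|y_{t+1}-y_t|\le L\eta^2,\qquad\mathbb E_t(y_{t+1}-y_t)^2\ge\eta^4/L,\qquad h\gamma\ge\eta^2/L .$$

Put $\xi_t=y_t/(L^2\eta)$ and $v_t=\mathbb E_t(\xi_{t+1}-\xi_t)^2$. Then $\eta^2/L^5\le v_t\le h\gamma/2$. The function $\varphi(\xi)=\log(1+\xi^2)$ has bounded first and third derivatives. So for $t<\tau$,

$$\mathbb E_t\varphi(\xi_{t+1})-\varphi(\xi_t)=\frac{2h\gamma\,\xi_t^2}{1+\xi_t^2}+v_t\frac{1-\xi_t^2}{(1+\xi_t^2)^2}+O(\eta^{7/3})\ge\frac{\eta^2}{2L^5}.$$

The inequality uses $4\xi^2(1+\xi^2)+1-\xi^2\ge(1+\xi^2)^2$. Since $0\le\varphi(\xi_t)=O(\log(1/\eta))$, optional stopping gives $\mathbb E\tau=O(\eta^{-2}\log(1/\eta))$. Hence $\Pr(\tau\le T)\ge1/2$.

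*Step 3: exit forces descent.* By Lemma 3, $P_t-P_0$ is the sum of $-h\sum_{j<t}\nabla\hat F(P_j)$, a martingale with increments $O(\eta^2)$, and an error $O(t\eta^3)$. The Cauchy–Schwarz and Doob inequalities give

$$\frac{r^2}2\le\mathbb E\max_{t\le T}\|P_t-P_0\|^2\le3hT\mathcal S+O(T\eta^4+T^2\eta^6).$$

Here $r^2=\eta^{4/3}$, the error is $O(\eta^{1.8})$, and $hT=O(\eta^{-0.1})$. As $4/3+0.1<1.45$, we conclude that $\mathcal S\ge\eta^{1.45}$. $\square$

### B.4 Proof of Theorem 1

*Reaching $\mathcal U$.* We have $0\le\hat F=O(1)$. By Lemma 5 and optional stopping, from any epoch after $\eta^{-2}$ the expected time to reach $\mathcal U$ is $O(T\eta^{-3/2})=O(\eta^{-3.6})$. So, whatever the past, $\mathcal U$ is reached within $\eta^{-3.7}$ epochs with probability at least $1/2$.

Fix $t\ge\eta^{-4}$. It follows that $\mathcal U$ is visited during $[t-\frac23\eta^{-4},\,t-\frac13\eta^{-4}]$, except with probability at most $2^{-\eta^{-0.3}/4}$.

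*Staying there.* Let $t_1$ be the first such visit, and choose $S$ with $d_S(P_{t_1})\le1/8$. Put $d_j=d_S(P_{t_1+j})$ and $w_{j+1}=d_{j+1}-\mathbb E_{t_1+j}d_{j+1}=O(\eta^2)$. Whenever $d_j\le1/4$, Eq. (8) and Proposition 2 give

$$d_{j+1}\le(1-h\kappa)d_j+hn\zeta^2/\kappa+O(\eta^3)+w_{j+1}.$$

The terms of $\sum_{l\le j}(1-h\kappa)^{j-l}w_l$ have deterministic bounds whose squares sum to $O(\eta^2)$. By Azuma's inequality, this sum exceeds $\eta^{1/2}$ with probability at most $\exp(-\eta^{-1/2})$. Take a union bound over $j\le\eta^{-4}+\exp(\eta^{-1/4})$. Outside the exceptional event, induction gives

$$d_j\le\tfrac18(1-h\kappa)^j+n\zeta^2/\kappa^2+2\eta^{1/2}\le\tfrac14$$

for all these $j$. For $j\ge\eta^{-4}/3$, it follows that $\sqrt{d_j}\le\sqrt n\zeta/\kappa+2\eta^{1/4}$. Lemma 2 transfers the bound from $P$ to $WW^\top$. The failure probabilities sum to at most $\exp(-\eta^{-1/4})$. $\square$

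## C SGD with Replacement

### C.1 One Step

By Lemma 1, $\|H_t\|_{\rm op}\le\varepsilon$ for all $t$. For a function $g$, define

$$\begin{aligned}\mathcal Ag(P)={}&\sum_ig'(p_i)\Big[\mu(k-np_i)+\sum_{j\ne i}P_{ij}^2(c_i-c_j)\Big]\\&+2\sum_{i:\,p_i>0}g''(p_i)\Big[\mu p_i(1-p_i)+\kappa_ip_i^2(1-p_i)^2+\sum_{j\ne i}\kappa_jP_{ij}^4\Big].\end{aligned}$$

**Lemma 6.** *Suppose that on the unit ball of $\mathbb R^k$, the Hessian of $u\mapsto g(\|u\|^2)$ is bounded by $K_1$ and is $\alpha$-Hölder with constant $K_2$, both in operator norm, where $0<\alpha\le1$. Then one step satisfies*

$$\Big|\mathbb E\sum_ig(p_i')-\sum_ig(p_i)-\eta^2\omega\,\mathcal Ag(P)\Big|\le C\eta^2\omega k\big[K_1n\zeta+R(K_1\varepsilon+K_2\varepsilon^\alpha)\big].$$

*Proof.* Let $U=W(W^\top W)^{-1/2}$, with rows $u_i$ in the basis $(a_i)$. Put $\phi(U)=\sum_ig(\|u_i\|^2)=\sum_ig(p_i)$. The Hessian bound gives $|2g'|\le K_1$, and hence $\|\nabla\phi(U)\|_{\rm op}\le K_1$.

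*The new subspace.* Let $Y=\Sigma-I$ and $K=U^\top\Sigma U$. By Eq. (2), the new span is that of $\tilde U=U+\eta(I-Q)\Sigma U-\eta\Sigma UH$. We have

$$U^\top\tilde U=I-\eta(HK+KH),\qquad P^\perp\tilde U=\eta P^\perp YU(I-H).$$

So the new span is also that of $U+Z$, where

$$Z=Z_0J,\qquad Z_0=\eta P^\perp YU,\qquad J=(I-H)\big(I-\eta(HK+KH)\big)^{-1}.$$

Let $J_0$ be $J$ with $K$ replaced by $I$. It does not depend on the batch, and

$$\|Z_0\|_{\rm op}\le\varepsilon,\qquad\|J-I\|_{\rm op}\le C\varepsilon,\qquad\|J-J_0\|\le C\varepsilon\eta\|YU\|.$$

*Taylor expansion.* An orthonormal basis of the new span is

$$U'=(U+Z)(I+Z^\top Z)^{-1/2}=U+Z-\tfrac12UZ^\top Z+E,$$

where $E$ has nuclear norm at most $C\varepsilon\|Z\|^2$. Each row of $U'-U$ has norm at most $C\varepsilon$. Expanding $\phi$ row by row and using the bounds above gives

$$\big|\phi(U')-\phi(U)-\langle\nabla\phi(U),Z_0J_0\rangle-\mathcal Q(Z_0)\big|\le C(K_1\varepsilon+K_2\varepsilon^\alpha)\,\eta^2\|YU\|^2 .$$

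Here, for a matrix $Z$ with rows $z_i$,

$$\mathcal Q(Z)=\sum_i\Big[g'(p_i)\big(\|z_i\|^2-\|Zu_i\|^2\big)+2g''(p_i)\langle u_i,z_i\rangle^2\Big],$$

and $|\mathcal Q(Z)|\le K_1\|Z\|^2$.

*Averaging.* The matrix $Y$ has mean zero, and its covariance is $\omega$ times that of a uniformly chosen $Y_u$. So the linear term has mean zero, $\mathbb E\|YU\|^2\le\omega Rk$, and

$$\mathbb E\mathcal Q(Z_0)=\eta^2\omega\cdot\frac1m\sum_uq(x_u),\qquad q(x):=\mathcal Q(P^\perp xx^\top U).$$

As a quadratic form in $xx^\top$, $q$ has rank at most $kn$ and norm at most $K_1$. Replacing $\hat{\mathcal T}$ by $\mathcal T$ therefore changes its average by at most $K_1kn\zeta$. The new average is $\mu\,\mathbb E_{x\sim\mathcal N(0,I)}q(x)+\sum_j\kappa_jq(a_j)$. Explicitly,

$$q(x)=\sum_i\Big[g'(p_i)\big((P^\perp x)_i^2\|Px\|^2-(Px)_i^2\|P^\perp x\|^2\big)+2g''(p_i)(Px)_i^2(P^\perp x)_i^2\Big].$$

The coefficients are as follows.

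| | coefficient of $g'(p_i)$ | coefficient of $2g''(p_i)$ |
|---|---|---|
| Gaussian mean | $k-np_i$ | $p_i(1-p_i)$ |
| $x=a_i$ | $(1-2p_i)\sum_{j\ne i}P_{ij}^2$ | $p_i^2(1-p_i)^2$ |
| $x=a_j$, $j\ne i$ | $-(1-2p_j)P_{ij}^2$ | $P_{ij}^4$ |

Their weighted sum is $\mathcal Ag(P)$. $\square$

### C.2 Proof of Theorem 2

Take $g(p)=p^{1+\theta}$. The Hessian of $\|u\|^{2+2\theta}$ is $(2+2\theta)\|u\|^{2\theta}(I+2\theta uu^\top/\|u\|^2)$. So Lemma 6 applies with $\alpha=2\theta$ and absolute constants $K_1,K_2$.

We have $c_i-c_j\le-2\kappa(p_i-p_j)+2(\bar\kappa-\kappa)$. Symmetrizing in $i$ and $j$ shows that $\sum_{i,j}p_i^\theta P_{ij}^2(p_i-p_j)\ge0$. Also $\sum_jP_{ij}^4\le p_i^2$ and $\sum_ip_i^\theta\le n(k/n)^\theta$. Hence

$$\begin{aligned}\mathcal Ag&\le(1+\theta)\Big[\mu(k+2\theta)\,n(k/n)^\theta-\big(\mu n-2(\bar\kappa-\kappa)-4\theta\bar\kappa\big)k\Psi\Big]\\&\le\mu nk\big[3(k/n)^\theta-\Psi/2\big].\end{aligned}$$

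Lemma 6 now gives

$$\mathbb E\Psi(P_{t+1})\le(1-\lambda)\mathbb E\Psi(P_t)+C\lambda\Big[(k/n)^\theta+\zeta/\mu+\frac R{\mu n}\varepsilon^{2\theta}\Big].$$

Finally, $Rn\ge\langle I,\hat{\mathcal T}I\rangle\ge\mu n(n+2)-\zeta n$. So $\mu n\le R$ and $\lambda\le\eta^2R\le1$. Iterating the recursion proves the theorem. $\square$

### C.3 Proof of Theorem 3

Let $\psi$ be smooth and compactly supported in $[0,\infty)$, and take $g(p)=\frac1n\int_0^{np}\psi$. In this proof, constants may depend on $\psi$, $k$ and $\rho$. Lemma 6 applies with $\alpha=1$, $K_1=O(1)$ and $K_2=O(\sqrt n)$. By our assumptions, its error term is $o(\lambda)$.

Put $q_i=np_i$ and $p_*=\max_ip_i$. We have $\sum_jP_{ij}^2|p_i-p_j|\le p_ip_*$. Since $P_{ij}^2\le p_ip_j$, we also have $\sum_jP_{ij}^4\le p_i^2p_*$. Therefore

$$\frac{\mathcal Ag}{\mu n}=\frac1n\sum_i\big[(k-q_i)\psi(q_i)+2q_i(1+q_i/\rho)\psi'(q_i)\big]+O(p_*)+o(1).$$

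Since $p_*^{1+\theta}\le k\Psi$ and $\theta$ is bounded below, Theorem 2 shows that the time average of $\mathbb Ep_*$ tends to zero.

Sum Lemma 6 over $t<t_n$ and divide by $2\lambda t_n$. The sum of increments telescopes, and $\sum_ig(p_i)$ is bounded. The laws in the theorem have mean $k$, so they are tight. Every subsequential limit $\nu$ thus satisfies

$$\int\big[(k-q)\psi(q)+2q(1+q/\rho)\psi'(q)\big]\,d\nu(q)=0. \tag{10}$$

On $(0,\infty)$, this is the distributional equation $(2q(1+q/\rho)\nu)'=(k-q)\nu$. Its solutions are the multiples of

$$q^{k/2-1}(1+q/\rho)^{-(k+\rho+2)/2}.$$

Integration by parts shows that this density satisfies Eq. (10) even when $\psi(0)\ne0$. Hence $\nu(\{0\})=0$. After normalization, it is the density of $\rho\chi_k^2/\chi^2_{\rho+2}$. $\square$

## D Loss Landscape

We prove Proposition 2. Let $\mathcal E=\hat{\mathcal T}-\mathcal T$. Then $\hat F-F=\langle P,\mathcal E(I-P)\rangle$, so

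$$\|\nabla\hat F-\nabla F\|\le\|\mathcal E(I-2P)\|\le\sqrt n\,\zeta. \tag{11}$$

**Part 1.** Let $r=|P_{ij}|$ be the largest off-diagonal entry in absolute value, and let $S=\{l:p_l>1/2\}$. Then

$$\big||S|-k\big|\le\sum_l\min(p_l,1-p_l)=d_S(P)\le2\sum_lp_l(1-p_l)\le2n^2r^2 .$$

Since $P\notin\mathcal U$, we must have $r\ge1/(4n)$.

Conjugate $P$ by the rotation through angle $\vartheta$ in the plane of $a_i$ and $a_j$. This changes only two diagonal entries, to $p_i+w$ and $p_j-w$, where $w=P_{ij}\sin2\vartheta-(p_i-p_j)\sin^2\vartheta$. So $F$ changes by $(c_i-c_j)w-(\kappa_i+\kappa_j)w^2$. Using dots for derivatives at $\vartheta=0$,

$$\dot F=2(c_i-c_j)P_{ij},\qquad\ddot F=-2(c_i-c_j)(p_i-p_j)-8(\kappa_i+\kappa_j)r^2\le\frac{|\dot F|}r-16\kappa r^2 .$$

We have $\|\dot P\|\le2$ and $\|\ddot P\|\le4$. Let $g=\|\nabla\hat F(P)\|$. By Eq. (11), $|\dot F|\le2(g+\sqrt n\zeta)$. The second derivative of $\hat F-F$ along the curve is

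$$\langle\ddot P,\mathcal E(I-2P)\rangle-2\langle\dot P,\mathcal E\dot P\rangle\le12\sqrt n\,\zeta .$$

The second derivative of $\hat F$ along the curve equals $\nabla^2\hat F[\dot P,\dot P]+\langle\nabla\hat F,\ddot P\rangle$. Therefore

$$\nabla^2\hat F[\dot P,\dot P]\le\ddot F+12\sqrt n\zeta+4g\le\frac{14(g+\sqrt n\zeta)}r-16\kappa r^2 .$$

If $g<\kappa/(128n^3)$, then $g+\sqrt n\zeta\le\kappa r^3$, and the right side is at most $-2\kappa r^2$. The least eigenvalue is then at most $-\kappa r^2/2\le-\kappa/(32n^2)$.

**Part 2.** Write $d=d_S(P)$. Its gradient is the tangential part of $2(P-\Pi_S)$, namely

$$\nabla d_S=-2(P\Pi_S+\Pi_SP-2P\Pi_SP).$$

In particular, $\|\nabla d_S\|\le2\sqrt d$. The gradient of $F$ is the tangential part of $\operatorname{diag}(c_i)$. Reading off the diagonal of $\nabla d_S$ gives

$$\langle\nabla d_S,\nabla F\rangle=4\sum_{i\in S,\,j\notin S}(c_j-c_i)P_{ij}^2 .$$

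Now $\sum_{i\in S}(1-p_i)=\sum_{j\notin S}p_j=d/2\le1/8$, so $c_j-c_i\ge3\kappa/2$ in this sum. The principal submatrix $P_{SS}$ has eigenvalues in $[7/8,1]$, so

$$\sum_{i\in S,\,j\notin S}P_{ij}^2=\operatorname{tr}(P_{SS}-P_{SS}^2)\ge\frac{7d}{16}.$$

Thus $\langle\nabla d_S,\nabla F\rangle\ge2\kappa d$. By Eq. (11),

$$\langle\nabla d_S,\nabla\hat F\rangle\ge2\kappa d-2\sqrt{nd}\,\zeta\ge\kappa d-n\zeta^2/\kappa.\qquad\square$$

## E Sample Size and Separation

### E.1 Proof of Proposition 1

Let $\hat C_z=\frac1m\sum_uz_uz_u^\top$. By three applications of Markov's inequality, with probability at least $1-\delta$,

$$\|\hat C_z-I\|^2\le\xi^2:=\frac{3\sqrt M}{m\delta},\qquad\Big\|\frac1m\sum_uz_u^{\otimes4}-\mathbb Ez^{\otimes4}\Big\|^2\le\frac{3M}{m\delta},\qquad\frac1m\sum_u\|z_u\|^8\le\frac{3M}\delta .$$

For large $C$ we have $\xi\le\zeta_0/2$. Then $\Theta=\hat C_z^{-1/2}$ satisfies $\|\Theta-I\|_{\rm op}\le\xi$ and $\|\Theta\|_{\rm op}^2\le2$.

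Since $\hat C=A_*\hat C_zA_*^\top$, the matrix $A=\hat C^{-1/2}A_*\hat C_z^{1/2}$ is orthogonal. We have $\hat C^{-1/2}A_*=A\Theta$, which proves the first claim. Also $x_u=A\Theta z_u$, so $\|x_u\|^2\le2\|z_u\|^2$.

The quantity $\zeta$ is at most the Frobenius distance between the corresponding fourth-moment tensors. Using $\|\Theta^{\otimes4}-I\|_{\rm op}\le9\xi$ and $\|\mathbb Ez^{\otimes4}\|\le\sqrt M$, we get

$$\zeta\le4\sqrt{3M/(m\delta)}+9\xi\sqrt M\le\zeta_0 .$$

Finally, $M_8\le48M/\delta$. This gives the last claim, because $M\ge n^4$. $\square$

### E.2 Proof of Corollary 1

In both models, $M$ is at most a constant times $n^4$, the $\kappa_i$ are equal and bounded below, and $\mu\ge1/2$. For large $n$ we also have $\theta\ge1/16$.

Apply Proposition 1 with $\zeta_0=n^{-5}$ and $\delta=1/n$. For large $n$, Eq. (3) holds, and $\Lambda\le2m$ with $\sigma=1$. Theorem 1 then gives $\operatorname{ov}(P)\ge1-d_S(P)/(2k)\to1$ for shuffled SGD.

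For SGD with replacement, apply Theorem 2 with $\varepsilon=\eta R$. Since $R\le m$ and $\eta\le m^{-C}$, every term in the bracket tends to zero. So does $\mathbb E\Psi(P_0)\le(3k/n)^\theta$. Hence $\sup_t\mathbb E\Psi(P_t)\to0$. For GD, $P_t=P_0$, and the same conclusion holds. $\square$
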